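# On the Limitations of Optimal Discriminators in GAN Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mądry, Peebles and Schmidt proved that a GAN with an optimal discriminator learns a balanced mixture of two unit-variance Gaussians to accuracy $\delta$ in time $\mathrm{poly}(1/\delta)$. We ask how far this guarantee extends when the discriminator may be designed freely, and prove a lower bound for all symmetric designs at once.

Suppose that the two weights are unequal, or that the weights and variances are trained. Take any discriminator class closed under $D\mapsto 1-D$ and any concave measuring function, suitably normalized. Then there are a realizable target and a ball of initializations from which the optimal discriminator flow stays $\delta$-far from the target for time $\exp(\delta^{-c})$. The class may be randomized and tuned to $\delta$. The same holds for mixtures of any number of Gaussians, and for noisy one-hidden-layer sigmoid generators of every width at least two.

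The main tool is a normal form: near almost every location, an arbitrary discriminator class acts as a weighted method of moments in which lower moments dominate.

## 1 Introduction

Generative adversarial networks (GANs) train a generator against a loss computed by a discriminator (Goodfellow et al., 2014). Much of their appeal is the freedom this gives. Maximum likelihood commits to one loss, with whatever local minima it has. A GAN offers a different loss for every discriminator class, measuring function and regularizer.

It is not known whether this freedom is enough to make training succeed. Li et al. (2018) studied the generator $\frac12\mathcal N(\mu_1,1)+\frac12\mathcal N(\mu_2,1)$. They proved that with an optimal discriminator it converges in polynomial time from every bounded, separated initialization. They also found experimentally that first order discriminators often fail. This dichotomy suggests a general program: choose a discriminator class suited to the generator, and train it close to optimality.

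We show that this program breaks down one step beyond their model. Replace the weights $(\frac12,\frac12)$ by any other known pair, or train the weights and variances. Then no symmetric GAN loss admits a comparable theorem, even if the discriminator is optimized exactly and the population distribution is available. Every such loss either is exponentially small at a wrong generator or surrounds a wrong generator with a high barrier. The same is true for shallow neural generators. To our knowledge, this is the first lower bound on the optimization of a GAN that quantifies over discriminator classes.

The cause is an ambiguity that Pearson (1894) already met. A model with $p$ parameters often contains two distributions with the same first $p$ moments, which we call *moment twins*. One might expect a well-chosen discriminator to avoid the ambiguity by using other statistics. We prove that, at a polynomially small scale, it cannot.

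## 2 Generative Adversarial Dynamics

For a target $P$, a generated distribution $Q$, a class $\mathcal D$ of functions $\mathbb R\to[0,1]$ and a concave measuring function $m$, the usual objective is
$$\sup_{D\in\mathcal D}\ \mathbb E_P[m(D)]+\mathbb E_Q[m(1-D)]-2m(\tfrac12).$$
Put $a=\frac12(m(D)-m(1-D))$ and $\omega=m(\frac12)-\frac12(m(D)+m(1-D))\ge0$. The payoff of $D$ is then $\mathbb E_P[a-\omega]-\mathbb E_Q[a+\omega]$. Replacing $D$ by $1-D$ negates $a$ and preserves $\omega$. We keep only this structure.

**Definition 2.1.** A *GAN loss* is a function
$$\mathcal L(P,Q)=\sup_v\ \big\{\mathbb E_P[a_v-\omega_v]-\mathbb E_Q[a_v+\omega_v']\big\},$$
where $(a_v,\omega_v,\omega'_v)$ ranges over any family of triples of measurable functions such that:

1. $\omega_v,\omega_v'\ge0$, and the family contains $(0,0,0)$;
2. the family is closed under $(a,\omega,\omega')\mapsto(-a,\omega,\omega')$;
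3. $|a_v(x)|,\ \omega_v(x),\ \omega_v'(x)\le e^{|x|}$ for all $x$.

If all $\omega_v$ and $\omega'_v$ vanish, we call $\mathcal L$ an *integral probability metric* (IPM).

Condition 3 fixes the unit of time. Allowing a bound $\beta e^{|x|}$ only divides our time bounds by $\beta$. Up to this scaling, the definition includes total variation, the Wasserstein distance $W_1$, and MMD with a bounded kernel. It also includes the logistic, least squares and hinge losses over networks with bounded weights. Weight decay and gradient penalties on real or generated samples can be put into $\omega$ and $\omega'$. Nothing is assumed about the size, smoothness or tractability of the class.

### 2.1 Towards lower bounds for all discriminators

A bad local minimum of one loss says little about adversarial training as a method, since another discriminator might remove it. Likewise, a failure of first order updates might disappear under better optimization of the discriminator. We therefore grant both and ask:

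*Does every simple generator have some discriminator with which training converges globally in polynomial time?*

## 3 Three Simple Models

**Generators.** Throughout, $Z$ is an independent standard Gaussian with density $\varphi$. We consider three families $G_u$, with $u\in\mathbb R^p$.

- **(G1)** $w\mathcal N(\mu_1,1)+(1-w)\mathcal N(\mu_2,1)$, for a known $w\in(0,1)$ with $w\neq\frac12$. The means are trained, so $p=2$.
- **(G2)** $\sum_{i=1}^k w_i\mathcal N(\mu_i,\sigma_i^2)$, for $k\ge2$. Weights, means and variances are trained, so $p=3k-1$.
- **(G3)** The law of $u_0+\sum_{j=1}^k u_j\operatorname{sig}(u_j'z+u_j'')+Z$, where $k\ge2$, $\operatorname{sig}$ is the logistic function and $z$ is uniform on $[0,1]$. Both layers are trained, so $p=3k+1$.

**Dynamics.** Let $f(u)=\mathcal L(P,G_u)$. The *optimal discriminator dynamics* are
$$\dot u(\tau)\in-\partial f(u(\tau)).$$
This is the small-step limit of the dynamics of Li et al. Locally, $f$ is a supremum of functions with uniformly bounded second derivatives, so it is a convex function minus a quadratic. Hence the solution is locally unique and satisfies
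$$\tfrac{d}{d\tau}f(u(\tau))=-|\dot u(\tau)|^2\quad\text{for almost every }\tau\tag{1}$$
(Brezis, 1973).

**Parametrization.** Given a location $b$ and a scale $\varepsilon\in(0,1)$, each model contains the distributions
$$G_\theta=\operatorname{law}(b+\varepsilon X_\theta+Z),\qquad\theta\in\mathbb R^p.\tag{2}$$
In (G1), $X_\theta$ takes the values $\theta_1,\theta_2$ with probabilities $w,1-w$. In (G2), it is a mixture of $k$ Gaussians. In (G3), it is the network without the noise.

The original parameter is $u=u_b+E\theta$, where $E$ is diagonal with entries in $\{1,\varepsilon,\varepsilon^2\}$, and $E=\varepsilon I$ in (G1). Thus (2) is only a change of coordinates. The dynamics always run in $u$.

For $\theta$ in a compact set, each model has a constant $C_0$ such that, for all $h\in C^2(\mathbb R)$,
$$\big\|\theta\mapsto\mathbb E\,h(X_\theta)\big\|_{C^2}\le C_0\|h\|_*,\qquad \|h\|_*:=\sup_x e^{-x^2/C_0}\max_{l\le2}|h^{(l)}(x)|.\tag{3}$$
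For (G2) this follows by differentiating the density. For (G1) and (G3) it follows from the chain rule.

**Moment twins.** Let $M(\theta)=(\mathbb EX_\theta,\dots,\mathbb EX_\theta^p)$. We call $\theta'$ a *moment twin* of $\theta^*$ if $M(\theta')=M(\theta^*)$, the Jacobian $DM(\theta')$ is invertible, and $X_{\theta'}$ and $X_{\theta^*}$ have different laws.

**Proposition 3.1.** Each of (G1), (G2) and (G3) has a parameter $\theta^*$ with a moment twin. In (G2), it has at least $2^{\lfloor k/2\rfloor}-1$ twins with pairwise different laws. In (G1) and (G2), all these mixtures have positive weights and distinct means.

The proof is in Appendix A. Our lower bound uses only (2), (3), the form of $E$ and the existence of a twin.

## 4 Optimal Discriminators vs. Moment Twins

Fix one of the three models. Constants may depend on the model, but never on the loss.

**Theorem 4.1.** There is $c>0$ such that, for every sufficiently small $\delta$, there is a random target $P$ in the model with the following property. For every GAN loss, with probability at least $1-\delta^c$ over $P$, there is a parameter $\hat u$ such that the optimal discriminator dynamics started anywhere within distance $\delta$ of $\hat u$ satisfy
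$$d_{\mathrm{TV}}(G_{u(\tau)},P)\ge\delta\qquad\text{for all }\tau\le\exp(\delta^{-c}).$$
The parameters of the target and of these initializations are bounded by a constant. In the mixture models, their means are $\delta$-separated, their weights are bounded below by a constant, and their variances lie in $[1,2]$.

The loss is chosen after $\delta$ and after the distribution of $P$. By averaging, randomizing the discriminator class does not help.

The boundedness and separation conditions are those under which Li et al. obtain time $\mathrm{poly}(1/\delta)$ for $w=\frac12$. Moreover, for fixed $k$, the mixtures in the theorem can be learned in time $\mathrm{poly}(1/\delta)$ by other methods (Kalai et al., 2010; Moitra and Valiant, 2010).

The obstruction lies in the loss landscape.

**Theorem 4.2.** On the event of Theorem 4.1, $\hat u$ is interior to a compact convex set $K$ whose generators are all $\delta$-far from $P$ in total variation, and one of the following holds.

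- **(a) Vanishing loss.** $f(\hat u)\le\exp(-\delta^{-c})$.
- **(b) Barrier.** $f>\delta^{-c}f(\hat u)$ at every point of $K$ within distance $\delta$ of its boundary, and the trajectories of Theorem 4.1 never leave $K$.

In (G2), there are $2^{\lfloor k/2\rfloor}-1$ such sets, representing disjoint sets of distributions.

In particular, a loss that is bounded below by a power of the total variation distance has spurious local minima. The theorems also have consequences for random initialization and for first order discriminators.

**Corollary 4.3.** In (G1), let the loss be an IPM, and draw the two initial means independently from $\mathcal N(\mathbb E_P[x],(\mu_1^*-\mu_2^*)^2)$. On the event of Theorem 4.1, the failure described there occurs with probability at least a positive constant.

**Corollary 4.4.** On the same event, suppose that $f(u)=\max_{v\in\mathbb R^q}\ell(u,v)$ on $K$. Assume that $\ell$ is $C^2$ and $\lambda$-strongly concave in $v$, that $\nabla_u\ell$ is $\Lambda$-Lipschitz in $v$, and that $\ell(u,0)=0$. If $0<\eta\le\min\{1,\lambda^2/(2\Lambda^2)\}$, then the first order dynamics
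$$\dot u=-\eta\nabla_u\ell,\qquad\dot v=\nabla_v\ell,$$
started in a sufficiently small neighborhood of $(\hat u,0)$, stay $\delta$-far from $P$ up to time $\exp(\delta^{-c})$.

### 4.1 Analyzing the Optimal Discriminator Dynamics

Fix $\theta^*$ and a twin $\theta'$. Let $B$ be the closed ball of small constant radius $r_0$ around $\theta'$. For a large integer $N$, set
$$\varepsilon=N^{-6p-2},\qquad b\sim\mathrm{Unif}[-1/N,1/N],\qquad P=G_{\theta^*}.$$

For a single fixed loss, one could expand in $\varepsilon$ and let $\varepsilon\to0$. That approach is unavailable here. The class is chosen after $\varepsilon$, and it can weight different statistics by factors as large as $2^N$, which overwhelm every fixed power of $\varepsilon$. Our main lemma replaces the Taylor expansion.

**Lemma 4.5 (Normal form).** Let $\mathcal A$ be any family of functions $A=a*\varphi$ with $|a(x)|\le2^Ne^{|x|}$. With probability $1-O(N^{-2})$ over $b$, there are functions $q_1,\dots,q_p$ and numbers $s_1\ge\dots\ge s_p>0$ with the following properties.

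1. $\|q_j-x^j\|_*=O(1/N)$ for every $j$.
2. Every $A\in\mathcal A$ has an expansion
$$A(b+\varepsilon x)=A(b)+\sum_{j=1}^p\lambda_js_jq_j(x)+\mathcal R(x),$$
with $|\lambda_j|=O(1)$ and $\|\mathcal R\|_*=O((s_p+1)/N)$.
3. If $s_j\ge1$, then some $A\in\mathcal A$ has such an expansion with $|\lambda_j|=\Omega(1)$ and $\lambda_{j+1}=\dots=\lambda_p=0$.

The remainder is controlled by the *smallest* weight $s_p$. We can therefore move the twin slightly so that it matches the $p$ statistics $q_j$ exactly. What remains of its loss is then much smaller than the cost of leaving $B$.

**Lemma 4.6 (Barrier).** With probability $1-O(1/N)$ over $b$, there are $\hat\theta$ and $t_0\ge2^{-N}$ with $|\hat\theta-\theta'|\le r_0/4$ and $f(\hat\theta)\le t_0$. Moreover, either $t_0=2^{-N}$, or
$$f(\theta)=\Omega(\sqrt N)\,t_0\qquad\text{whenever }r_0/2\le|\theta-\theta'|\le r_0.$$

The region below this barrier may be exponentially thin, so nearby initializations can start far above it. We show that they fall into it before they can travel far. Let $\chi\le\varepsilon^{-2}$ be the condition number of $E$.

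**Lemma 4.7 (No escape).** On the same event, there are constants $C$ and $r_1\le r_0/8$ such that a trajectory with $|\theta(0)-\hat\theta|\le r_1(C\chi N)^{-p}$ stays within $r_1$ of $\hat\theta$ as long as $f>t_0$. For an IPM, the initial radius can be taken to be $r_1(C\chi)^{-p}$.

**Lemma 4.8 (Twins are far apart).** Every $\theta\in B$ satisfies $d_{\mathrm{TV}}(G_\theta,P)\ge\varepsilon^{O(1)}$.

The theorems follow by taking $N$ to be a small power of $1/\delta$. Appendix B contains the proofs.

## 5 Why do optimal discriminators get stuck?

Consider (G1) with the true means at distance $\varepsilon$. The reflection of the target about its mean is a generator with the correct mean and variance, and its third moment is wrong by only $O(\varepsilon^3)$. To reach the target, its two components must exchange places. When they meet, the variance is wrong by $\Omega(\varepsilon^2)$.

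A designer might respond by ignoring the variance and using only the features $x$ and $x^3$. Around a target located at $b$, however,
$$x^3=(x-b)^3+3b(x-b)^2+\text{affine terms}.$$
Unless $|b|=O(\varepsilon)$, the quadratic term dominates and the barrier returns. Lemma 4.5 says that this happens for every class: a moment can be skipped only near exceptional locations.

The example also indicates the limits of our result.

- The class must be chosen without knowing $b$. Classes built from the data are not covered. If the loss is translation invariant, though, our conclusions hold for every $b$, so centering the data does not help.
- The discriminator must see one sample at a time. With three samples, as in packing (Lin et al., 2018), it can estimate the cumulants $\kappa_1,\kappa_3$ without bias. In (G1), $\kappa_3=w(1-w)(1-2w)(\mu_1-\mu_2)^3$, so $(\kappa_1,\kappa_3)$ are global coordinates. The loss $|\kappa_1-\kappa_1^*|+|\kappa_3-\kappa_3^*|$ then satisfies neither alternative of Theorem 4.2.
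- Our proof needs the symmetry in Definition 2.1. It does not address random restarts, large steps that jump the barrier, or generators with more components than the target.

## 6 Related Work

The closest work is Li et al. (2018), whose model and dynamics we extend. Later papers design discriminators for particular generators, including Gaussians (Feizi et al., 2020), one-layer networks (Lei et al., 2020) and symmetric two-component mixtures (Farnia et al., 2023). Bai et al. (2019) construct classes whose IPM is polynomially related to the Wasserstein distance. Theorem 4.2 shows that, in our models, a guarantee of that kind forces spurious local minima.

Negative results for GANs have concerned restricted losses. Arora et al. (2017) show that discriminators of bounded capacity can be fooled by generators of small support. Sun et al. (2020) find bad basins for point-mass data with unrestricted discriminators, and Becker et al. (2022) study local minima for kernel discriminators. Our discriminator class is arbitrary subject to symmetry.

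For the likelihood, Jin et al. (2016) found bad local maxima with three components, and Xu et al. (2018) found a spurious fixed point of EM with two unequal known weights. Balanov and Bendory (2026) recently proved that training the weights removes all spurious maxima for univariate mixtures with a known common variance. Our result for (G2) shows that, once the variances are trained too, no GAN loss has a comparably benign landscape with polynomial resolution.

That a *fixed* loss reduces to moment matching at low signal-to-noise ratio is known for the likelihood (Katsevich and Bandeira, 2023; Fan et al., 2023) and for smoothed Wasserstein distances (Chen and Niles-Weed, 2022). The new point in Lemma 4.5 is uniformity over all classes at a polynomial scale. Its proof combines the classical reduction of order for Chebyshev systems (Karlin and Studden, 1966) with a Cartan-type estimate for subharmonic functions.

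The five-moment ambiguity is due to Pearson, and we use the coordinates of Hardt and Price (2015) to exhibit it. The potential in Corollary 4.4 is a standard one (see Yang et al., 2020).

## 7 Conclusions

Optimizing the discriminator exactly does not make GAN training globally convergent, and changing the symmetric discriminator class does not either. A generator with moment twins passes their ambiguity on to every GAN loss. Global guarantees for such generators must come from elsewhere, for instance from additional generator parameters, discriminators that see several samples, or dynamics that do not descend a fixed loss. We have not tried to optimize the exponent $c$, and determining it is open.

## References

- Arora, Ge, Liang, Ma, Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.
- Bai, Ma, Risteski. Approximability of discriminators implies diversity in GANs. ICLR, 2019.
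- Balanov, Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
- Becker, Pandit, Rangan, Fletcher. Instability and local minima in GAN training with kernel discriminators. arXiv:2208.09938, 2022.
- Brezis. *Opérateurs maximaux monotones.* North-Holland, 1973.
- Chen, Niles-Weed. Asymptotics of smoothed Wasserstein distances. Potential Analysis, 2022.
- Fan, Sun, Wang, Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. CPAM, 2023.
- Farnia, Wang, Das, Jadbabaie. GAT-GMM: Generative adversarial training for Gaussian mixture models. SIMODS, 2023.
- Feizi, Farnia, Ginart, Tse. Understanding GANs in the LQG setting. IEEE JSAIT, 2020.
- Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
- Hardt, Price. Tight bounds for learning a mixture of two Gaussians. STOC, 2015.
- Jin, Zhang, Balakrishnan, Wainwright, Jordan. Local maxima in the likelihood of Gaussian mixture models. NeurIPS, 2016.
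- Kalai, Moitra, Valiant. Efficiently learning mixtures of two Gaussians. STOC, 2010.
- Karlin, Studden. *Tchebycheff Systems.* Interscience, 1966.
- Katsevich, Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. CPAM, 2023.
- Lei, Lee, Dimakis, Daskalakis. SGD learns one-layer networks in WGANs. ICML, 2020.
- Li, Mądry, Peebles, Schmidt. On the limitations of first-order approximation in GAN dynamics. ICML, 2018.
- Lin, Khetan, Fanti, Oh. PacGAN: The power of two samples in generative adversarial networks. NeurIPS, 2018.
- Moitra, Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.
- Pearson. Contributions to the mathematical theory of evolution. Phil. Trans. R. Soc. A, 1894.
- Sun, Fang, Schwing. Towards a better global loss landscape of GANs. NeurIPS, 2020.
- Xu, Hsu, Maleki. Benefits of over-parameterization with EM. NeurIPS, 2018.
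- Yang, Kiyavash, He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

## A Omitted Details from Section 3

We prove Proposition 3.1.

### A.1 Two components

In (G1), take $\theta^*=(0,1)$ and reflect $X_{\theta^*}$ about its mean. The first two moments are unchanged, and the law changes because $w\ne\frac12$. The Jacobian determinant is $2w(1-w)(\theta_2-\theta_1)\ne0$.

Now consider (G2) with $k=2$. A mixture with distinct means can be written as $X\mid Y\sim\mathcal N(\mu+Y,\ s+\gamma Y)$, where $Y$ is centered and takes two values $y_1<0<y_2$. Put $\alpha=-y_1y_2$ and $\beta=y_1+y_2$. Since $Y^2=\beta Y+\alpha$, the cumulants of $Y$ of orders $2$ through $5$ are
$$\alpha,\qquad\alpha\beta,\qquad\alpha\beta^2-2\alpha^2,\qquad\alpha\beta^3-8\alpha^2\beta.$$
Also $\log\mathbb Ee^{tX}=\mu t+st^2/2+\log\mathbb Ee^{(t+\gamma t^2/2)Y}$. With $g=\beta+3\gamma$, the cumulants of $X$ are therefore $\kappa_1=\mu$, $\kappa_2=s+\alpha$, and
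$$\kappa_3=\alpha g,\qquad\kappa_4=\alpha(g^2-6\gamma^2-2\alpha),$$
$$\kappa_5=\alpha(g^3+g^2\gamma-18g\gamma^2+18\gamma^3-8\alpha g+4\alpha\gamma).$$
The variables $(\kappa_1,\kappa_2,\alpha,g,\gamma)$ are smooth coordinates. Every $(\alpha,g,\gamma)$ with $\alpha>0$ occurs once $\kappa_2$ is large enough.

The equations $\kappa_3=1$ and $\kappa_4=0$ read $g=1/\alpha$ and $6\gamma^2=\alpha^{-2}-2\alpha$. They define a smooth curve parametrized by $\gamma\in\mathbb R$. As $\gamma\to\pm\infty$, we have $\alpha\to0$ and $\gamma/g\to\pm1/\sqrt6$. Hence
$$\kappa_5=\alpha^{-2}\big(-2\pm4/\sqrt6+o(1)\big)\to-\infty$$
at both ends. By Sard's theorem, $\kappa_5$ takes some regular value at two points of the curve. Since
$$\det\frac{\partial(\kappa_3,\kappa_4)}{\partial(\alpha,g)}=\alpha(g^2+6\gamma^2+4\alpha)>0,$$
the full Jacobian is invertible at both points. Give them the same mean and the same large variance. Their laws differ, because Gaussian mixtures are identifiable and $\gamma$ does not depend on the labeling.

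### A.2 Any number of components

For a small $\zeta>0$, mix the variables $i+\zeta X_i$, $1\le i\le\lfloor k/2\rfloor$, with positive weights $W_i$. Here each $X_i$ is a mixture of two Gaussians. If $k$ is odd, add $\zeta^2X_0$ with weight $W_0$, where $X_0$ is a single Gaussian.

Give the nodes $i\ge1$ multiplicity six, and give the node $0$, if present, multiplicity three. The multiplicities sum to $3k$. Hermite interpolation yields a basis $H_{ij}$ of the polynomials of degree less than $3k$, where $H_{ij}$ agrees with $(x-i)^j$ at node $i$ and with zero at the other nodes. Then
$$\zeta^{-j}\,\mathbb EH_{ij}=W_i\,\mathbb EX_i^j+O(\zeta)\qquad(i\ge1,\ 0\le j\le5),$$
$$\zeta^{-2j}\,\mathbb EH_{0j}=W_0\,\mathbb EX_0^j+O(\zeta)\qquad(0\le j\le2).$$
These estimates hold in $C^1$, since all terms are polynomials in $\zeta$ and the parameters. We drop one coordinate using $\sum_iH_{i0}=1$.

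Choose each $X_i$ with $i\ge1$ to be either of the two mixtures of Section A.1. At these $2^{\lfloor k/2\rfloor}$ points, the limiting map has a common value and an invertible Jacobian. By the implicit function theorem, all these solutions persist for small $\zeta$. They have distinct means and, by identifiability, different laws.

### A.3 Sigmoid networks

After a smooth change of coordinates, write the network as
$$g(z)=x_0+\sum_{j=1}^k(x_j-x_{j-1})\operatorname{sig}\Big(\frac{z-\beta_j}{d_j}\Big),$$
with $d_j>0$ and $\beta_j$ near $j/(k+1)$. Put $\beta_0=0$ and $\beta_{k+1}=1$. Suppose all $d_j$ are of order $\zeta$. Splitting $[0,1]$ between consecutive $\beta_j$ gives, for each polynomial $H$,
$$\mathbb EH(g(z))=\sum_{j=0}^k(\beta_{j+1}-\beta_j)H(x_j)+\sum_{j=1}^kd_j\,S_{x_{j-1},x_j}(H)+e^{-\Omega(1/\zeta)},\tag{4}$$
where
$$S_{x,x'}(H)=\int_{\mathbb R}\Big[H\big(x+(x'-x)\operatorname{sig}(t)\big)-H(x)\mathbf 1_{t<0}-H(x')\mathbf 1_{t>0}\Big]dt.$$
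The error bound also holds for first derivatives, because the sigmoid approaches its limits exponentially fast. Let $\widetilde M$ be the moment map with the error term dropped. It is smooth at $d=0$.

Fix $\xi_0<\dots<\xi_k$. We compare the two points with $d=0$, $\beta_j=j/(k+1)$, and
$$(x_j)=(\xi_0,\xi_1,\xi_2,\dots,\xi_k)\qquad\text{or}\qquad(x_j)=(\xi_1,\xi_0,\xi_2,\dots,\xi_k).$$
The map $\widetilde M$ has the same value $M_0$ at both.

Let $\Pi(x)=\prod_j(x-\xi_j)$. A polynomial of degree at most $3k+1$ is annihilated by all derivatives of (4) in $x$ and $\beta$ at these points exactly when it is a constant plus $\Pi^2q$, with $\deg q<k$. For $i<j$, define
$$S_{ij}(q):=S_{\xi_i,\xi_j}(\Pi^2q)=S_{\xi_j,\xi_i}(\Pi^2q)=\int_{\xi_i}^{\xi_j}\frac{(\xi_j-\xi_i)\,\Pi(x)^2q(x)}{(x-\xi_i)(\xi_j-x)}\,dx.$$
The derivatives in $d$ act on $q$ as $S_{01},S_{12},S_{23},\dots$ at the first point, and as $S_{01},S_{02},S_{23},\dots$ at the second.

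The first list is a basis of the dual space, since a polynomial annihilated by it has $k$ roots. Let $q$ be the monic polynomial annihilated by the $k-1$ functionals common to both lists. It has one root in each of their intervals, so it has none in $[\xi_1,\xi_2]$.

Let $\xi_0\uparrow\xi_1$. The contribution of $[\xi_0,\xi_1]$ to $S_{02}(q)$ tends to zero. The contribution of $[\xi_1,\xi_2]$ stays bounded away from zero and has the sign of $S_{12}(q)$. Fix $\xi_0$ so that $S_{02}(q)/S_{12}(q)>0$. Then the second list is also a basis, so $D\widetilde M$ is invertible at both points. Moreover, the two lists generate cones on the same side of a common facet, so these cones share an interior point.

Extend that interior point to a direction $V$ in moment space. Near each of our two points, the equation $\widetilde M=M_0+\zeta V$ has a solution with $d_j=c_j\zeta+O(\zeta^2)$ and $c_j>0$. By (4), for small $\zeta$ the same holds for $M$, with invertible Jacobians.

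The first network has $g'>0$ on $[0,1]$, so its output has a bounded density. The second has an interior critical point, so its output has an unbounded density. They are twins. $\square$

## B Omitted Proofs from Section 4.1

### B.1 Setup

The laws of $X_{\theta'}$ and $X_{\theta^*}$ are different and sub-Gaussian, so their moments of some order $n$ differ. Choose $r_0$ so small that, on $B$:

- the $n$th moment stays a constant away from $\mathbb EX_{\theta^*}^n$;
- $\|DM(\theta)-DM(\theta')\|\le\frac12\sigma_{\min}(DM(\theta'))$;
- in the mixture models, the parameters are valid and the means are distinct.

Write $T_\theta h=\mathbb Eh(X_\theta)$, and let $\partial_\xi T_\theta$ be its derivative in direction $\xi$. Put
$$h_v(x)=(a_v*\varphi)(b+\varepsilon x),\qquad\mathrm{pen}_v(\theta)=\mathbb E_P\,\omega_v+\mathbb E_{G_\theta}\omega_v',\qquad\bar\omega_v=\mathbb E(\omega_v+\omega_v')(Z).$$
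Then $f=\sup_v\ell_v$, where $\ell_v(\theta)=(T_{\theta^*}-T_\theta)h_v-\mathrm{pen}_v(\theta)$. By (3), the $\ell_v$ are uniformly bounded in $C^2(B)$. In particular $0\le f=O(1)$.

A *level* is a number $t=2^i$ with $i\in\mathbb Z$ and $|i|\le N$. For a linear functional $T$, define
$$\|T\|_t=\sup_v\frac{|Th_v|}{t+\bar\omega_v}.$$
This is nonincreasing in $t$.

For each level, apply Lemma 4.5 to the family $\{(a_v*\varphi)/(t+\bar\omega_v)\}$, which does not depend on $b$. With probability $1-O(1/N)$, its conclusion holds at all levels. We fix such a $b$. Each level then has weights $s_j=s_j(t)$ and a map $y=y^t:B\to\mathbb R^p$, given by
$$y_j(\theta)=(T_\theta-T_{\theta^*})q_j.$$
By (3), $y$ is within $O(1/N)$ of $M-M(\theta^*)$ in $C^1(B)$. Hence $y$ is bi-Lipschitz with uniform constants, $\|Dy^{-1}\|=O(1)$, and $y$ has a zero within $O(1/N)$ of $\theta'$.

### B.2 Basic Facts

**Fact B.1.** Let $\psi$ be continuous and subharmonic on $\{|z|<2\}$, with $0\le\psi\le H$. For $0<\rho\le\frac14$,
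$$\int_{-1}^1\Big(\sup_{|z-x|\le\rho}\psi(z)-\psi(x)\Big)dx=O(H\sqrt\rho).$$

*Proof.* Fix a smooth cutoff $0\le\Xi\le1$, supported in the disc and equal to one on $|z|\le\frac32$. The measure $\nu=\Xi\,\Delta\psi/2\pi$ is positive and has mass $\frac1{2\pi}\int\psi\,\Delta\Xi=O(H)$. Green's identity gives, for $|z|\le\frac54$,
$$\psi(z)=\int\log|z-\zeta|\,d\nu(\zeta)+\psi_0(z).$$
Here $\psi_0$ is the integral of $\psi$ against a fixed smooth kernel supported on $|\zeta|\ge\frac32$, so it is $O(H)$-Lipschitz. If $|z-x|\le\rho$, then
$$\log|z-\zeta|-\log|x-\zeta|\le\log\Big(1+\frac\rho{|x-\zeta|}\Big)\le\sqrt{\frac\rho{|x-\zeta|}}.$$
Finally, $\int_{-1}^1|x-\zeta|^{-1/2}dx\le4$ for every $\zeta$. $\square$

**Fact B.2.** For every level $t$, every $v$ and every $\theta\in B$,
$$|\mathrm{pen}_v(\theta)-\bar\omega_v|+|\nabla\mathrm{pen}_v(\theta)|\le\tfrac1{10}(t+\bar\omega_v).\tag{5}$$

*Proof.* Let $0\le\omega(z)\le e^{|z|}$ and $h(x)=(\omega*\varphi)(b+\varepsilon x)$. With $s=b+\varepsilon x$,
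$$h(x)=\int\omega(z)\varphi(z)\,e^{sz-s^2/2}\,dz.$$
Suppose $|x|\le N$, so that $|s|\le2/N$. For $|z|\le N^{2/3}$, the exponential factor is $1+O(N^{-1/3})$, and its first two derivatives in $x$ are $O(N^{-1/3})$. The range $|z|>N^{2/3}$ contributes $e^{-\Omega(N^{4/3})}$.

For $|x|>N$, the weight in $\|\cdot\|_*$ makes the contribution $e^{-\Omega(N^2)}$. Thus
$$\|h-\mathbb E\omega(Z)\|_*=O(N^{-1/3})\big(2^{-N}+\mathbb E\omega(Z)\big).$$
Apply (3) with $\omega=\omega_v$ and with $\omega=\omega_v'$. $\square$

Write $S=\|T_\theta-T_{\theta^*}\|_t$. Inequality (5) and the symmetry $a\mapsto-a$ give
$$S\le0.9\ \Rightarrow\ f(\theta)\le t,\qquad f(\theta)\le2t\ \Rightarrow\ S\le3,\qquad S\ge4\ \Rightarrow\ f(\theta)\ge St/2.\tag{6}$$

**Fact B.3.** Suppose $T1=0$ and $|Th|\le\alpha\|h\|_*$ for all $h$. Then, at each level,
$$\|T\|_t\le C\max_js_j|Tq_j|+C\alpha(s_p+1)/N,\tag{7}$$
$$\max_js_j|Tq_j|\le C\|T\|_t+C\alpha(s_p/N+1).\tag{8}$$

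*Proof.* Part 2 of Lemma 4.5 gives (7). For (8), we bound $s_j|Tq_j|$ by induction on $j$. If $s_j<1$, it is $O(\alpha)$. Otherwise, apply $T$ to the expansion in part 3 and use the bounds for smaller indices. $\square$

### B.3 Proof of the Theorems given the Lemmas

Take $N=\lfloor\delta^{-1/C_1}\rfloor$ for a large constant $C_1$, and let $c=1/(3C_1)$. Let $K$ and $\hat u$ be the images of $B$ and $\hat\theta$ under $\theta\mapsto u$.

If $C_1$ is large enough, then Lemma 4.8 makes every generator in $K$ $\delta$-far from $P$. In the mixture models, the means are $\Omega(\varepsilon)\ge\delta$ apart. A distance $\delta$ in $u$ is at most $\delta\varepsilon^{-2}$ in $\theta$, which is below the initial radius in Lemma 4.7.

Thus each trajectory in Theorem 4.1 stays within $3r_0/8$ of $\theta'$ until $f\le t_0$. From then on, $f\le t_0$ by (1). There are two cases.

- **$t_0>2^{-N}$.** By Lemma 4.6, the trajectory can never enter the region $r_0/2\le|\theta-\theta'|\le r_0$. Alternative (b) holds.
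- **$t_0=2^{-N}$.** Alternative (a) holds. By (1), $f\ge0$ and Cauchy–Schwarz, $u$ moves at most $\sqrt{\tau t_0}$ in further time $\tau$. For $\tau\le2^{N/2}$, the parameter $\theta$ therefore moves at most $\varepsilon^{-2}2^{-N/4}=o(1)$.

Since $2^{N/2}\ge\exp(\delta^{-c})$, this proves Theorems 4.1 and 4.2. The event fixed in Section B.1 serves all twins of $\theta^*$ at once. For small $r_0$, their balls represent disjoint sets of distributions.

*Proof of Corollary 4.3.* Here $\chi=1$ and $|\mu_1^*-\mu_2^*|=\varepsilon$. Lemma 4.7 applies to a ball of constant radius in $\theta$, contained in $B$. In these coordinates, the initialization is a fixed Gaussian, which gives that ball constant mass. $\square$

*Proof of Corollary 4.4.* Let $V(u,v)=2f(u)-\ell(u,v)\ge f(u)$. Strong concavity and Danskin's theorem give $|\nabla f-\nabla_u\ell|\le(\Lambda/\lambda)|\nabla_v\ell|$. Hence
$$\dot V=-\eta|\nabla_u\ell|^2-2\eta\langle\nabla f-\nabla_u\ell,\nabla_u\ell\rangle-|\nabla_v\ell|^2\le-\tfrac\eta2|\nabla_u\ell|^2\le-\tfrac12|\dot u|^2.$$
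Near $(\hat u,0)$ we have $V<3t_0$. The two cases above now apply with $V$ in place of $f$. $\square$

### B.4 Proof of Lemma 4.5

We repeatedly divide the family by its locally largest member and differentiate.

**The induction.** At stage $j$ we have a real interval $I_j$ of half-length $\rho_j=N^{-1-6(j-1)}$ and functions $F_{j,A}$, for $A\in\mathcal A$. These are holomorphic and bounded by $e^{O(N)}$ on the concentric disc of radius $2\rho_j$, and real on the real axis.

We start with $I_1=[-1/N,1/N]$ and $F_{1,A}=A'$. This is valid because $A$ is entire and
$$|A(x+iy)|\le e^{y^2/2}\,\mathbb E|a(x+Z)|=O\big(2^Ne^{|x|+y^2/2}\big).\tag{9}$$

Let $U_j(z)=\max\{1,\sup_A|F_{j,A}(z)|\}$. The family is locally equicontinuous, so $\log U_j$ is continuous and subharmonic. Its values lie in $[0,O(N)]$.

Split $I_j$ into $N^6$ equal intervals. Call one *good* if it contains a point $\beta$ such that
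$$U_j(z)\le2U_j(\beta)\qquad\text{for all }|z-\beta|\le100\rho_{j+1}.$$
By Fact B.1 and Markov's inequality, the fraction of intervals that are not good is $O(N\cdot N^{-3})$. If the interval containing $b$ is not good, we stop. Over $p$ stages, this has probability $O(N^{-2})$.

Otherwise, call that interval $I_{j+1}$ and put $\sigma_j=U_j(\beta)$. If $\sigma_j>1$, choose $A_j\in\mathcal A$ so that $g_j=F_{j,A_j}$ satisfies $|g_j(\beta)|\ge\sigma_j/2$. If $\sigma_j=1$, put $g_j\equiv1$. All choices depend only on the interval, so $b$ remains uniform within it.

By the Schwarz lemma, $|g_j(z)-g_j(\beta)|\le0.16\,\sigma_j$ for $|z-\beta|\le4\rho_{j+1}$. On the disc of radius $3\rho_{j+1}$ concentric with $I_{j+1}$, we therefore have
$$\sigma_j/3\le|g_j|\le2\sigma_j,\qquad|F_{j,A}/g_j|\le6.$$
Define
$$F_{j+1,A}=\sigma_j\,(F_{j,A}/g_j)'.$$
Cauchy's estimate bounds this by $6\sigma_j/\rho_{j+1}$ on the disc of radius $2\rho_{j+1}$. This continues the induction and shows that $\sigma_{j+1}\le6\sigma_j/\rho_{j+1}$.

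**The expansion.** Put $\rho=\rho_{p+1}=N\varepsilon$ and $\gamma_j=g_j/\sigma_j$, and let $\tilde\lambda_j=F_{j,A}(b)/g_j(b)\in[-6,6]$. On $|z-b|<\rho$,
$$F_{j,A}(z)=\gamma_j(z)\Big(\tilde\lambda_j\sigma_j+\int_b^zF_{j+1,A}\Big).$$
Iterating, with every integral starting at $b$, gives
$$A(z)=A(b)+\sum_{j=1}^p\tilde\lambda_j\sigma_jQ_j(z)+\int\gamma_1\cdots\int\gamma_p\int F_{p+1,A},$$
where $Q_j=\int\gamma_1\int\gamma_2\cdots\int\gamma_j$. The last term is $O(\sigma_p|z-b|^{p+1}/\rho)$.

The function $Q_j(z)/(z-b)^j$ is holomorphic and $O(1)$ on the disc. Its value at $b$ is $c_j=\gamma_1(b)\cdots\gamma_j(b)/j!$, and $|c_j|=\Theta(1)$. Hence
$$Q_j(z)=c_j(z-b)^j\big(1+O(|z-b|/\rho)\big).$$

Let $\Xi$ be a smooth cutoff, equal to one on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Set
$$s_j=\sigma_j\varepsilon^j,\qquad\lambda_j=c_j\tilde\lambda_j,\qquad q_j(x)=\Xi(x/N)\,\frac{Q_j(b+\varepsilon x)}{c_j\varepsilon^j}.$$
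Then $s_{j+1}\le6s_j/N\le s_j$. For $|x|\le N/4$,
$$|q_j(x)-x^j|=O\big((1+|x|)^{j+1}/N\big),\qquad|\mathcal R(x)|=O\big(s_p(1+|x|)^{p+1}/N\big).$$
The same bounds hold for two derivatives, by Cauchy's estimate on unit discs applied before the cutoff.

For $|x|>N/4$, (9) shows that all functions involved, with two derivatives, are at most $e^{O(N+|x|)}$. This range contributes $e^{-\Omega(N^2)}$ to $\|\cdot\|_*$. Parts 1 and 2 follow.

Finally, if $s_j\ge1$, then $\sigma_j>1$, so $A_j$ exists. For $A=A_j$ we have $\tilde\lambda_j=1$ and $F_{j+1,A}\equiv0$, so all later coefficients vanish. This is part 3. $\square$

### B.5 Proof of Lemma 4.6

Call a level $t$ *reachable* if some $\theta$ with $|\theta-\theta'|\le r_0/4$ satisfies $\|T_\theta-T_{\theta^*}\|_t\le N^{-1/2}$. The level $2^N$ is reachable. Let $t_0$ be the smallest reachable level and $\hat\theta$ a witness. Then $f(\hat\theta)\le t_0$ by (6), and
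$$\|T_{\hat\theta}-T_{\theta^*}\|_t\le N^{-1/2}\qquad\text{for all levels }t\ge t_0.\tag{10}$$

Suppose $t_0>2^{-N}$, and work at level $t=t_0/2$. At the zero of $y$, inequality (7) bounds $\|T_\theta-T_{\theta^*}\|_t$ by $O((s_p+1)/N)$. This level is not reachable, so $s_p=\Omega(\sqrt N)$.

If $r_0/2\le|\theta-\theta'|\le r_0$, then $|y(\theta)|=\Omega(1)$, so $\max_js_j|y_j(\theta)|=\Omega(s_p)$. By (8), $\|T_\theta-T_{\theta^*}\|_t=\Omega(\sqrt N)$. The last implication in (6) completes the proof. $\square$

### B.6 Proof of Lemma 4.7

**Step 1: the weights are almost monotone in the level.** We claim that
$$s_J(t')\le C\big(s_J(t)+1\big)\qquad\text{for all levels }t\le t'\text{ and all }J.\tag{11}$$
Choose a unit vector $\xi$ with $(Dy^{t'}(\hat\theta)\xi)_j=0$ for $j>J$ and $(Dy^t(\hat\theta)\xi)_j=0$ for $j<J$. This is possible because there are only $p-1$ conditions. Let $T=\partial_\xi T_{\hat\theta}$.

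Inequality (8) at level $t'$ gives $s_J(t')=O(\|T\|_{t'}+1)$. Inequality (7) at level $t$ gives $\|T\|_t=O(s_J(t)+1)$. Since $\|T\|_{t'}\le\|T\|_t$, the claim follows.

**Step 2: a short direction of descent.** Suppose $R=|\theta-\hat\theta|\le r_1$ and $f(\theta)>t_0$. Work at the level $t\ge t_0$ with $t<f(\theta)\le2t$. Put $z=y(\theta)-y(\hat\theta)$, so that $|z|=\Theta(R)$.

By (6) and (10), $\|T_\theta-T_{\hat\theta}\|_t\le4$. Applying (8) with $\alpha=O(R)$ gives
$$\max_js_j|z_j|\le C+CR(s_p/N+1).$$
Also $s_pR=O(\max_js_j|z_j|)$. For large $N$, it follows that
$$\max_js_j|z_j|=O(1),\qquad s_pR=O(1).\tag{12}$$

Fix a small constant $c_0$. The *index* $J$ of $\theta$ is the number of $j$ with $s_jR\ge c_0$. Define $\xi$ by
$$Dy(\theta)\,\xi=-(z_1,\dots,z_J,0,\dots,0).$$
Then $|\xi|=O(R)$, and we take $r_1$ small enough that $|\xi|\le1$. By (7) and (12),
$$\|T_\theta+\partial_\xi T_\theta-T_{\hat\theta}\|_t=O(c_0+1/N).$$
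With (10), and for $c_0$ small, this gives $\|T_\theta+\partial_\xi T_\theta-T_{\theta^*}\|_t\le\frac1{10}$.

Consider any $v$ with $\ell_v(\theta)\ge t$. By (5), $(T_{\theta^*}-T_\theta)h_v\ge0.9(t+\bar\omega_v)$. Therefore
$$\partial_\xi\ell_v=-\partial_\xi T_\theta h_v-\partial_\xi\mathrm{pen}_v\le(-0.9+0.1+0.1)(t+\bar\omega_v)\le-t/2.$$
The remaining $v$ have $\ell_v(\theta)<t<f(\theta)$, so they do not affect $f$ near $\theta$. The uniform $C^2$ bound now shows that the derivative of $f$ in direction $\xi$ is at most $-t/2$.

In particular $\xi\ne0$, so $J\ge1$, and (12) gives $|\xi|=O(1/s_J)$. Every subgradient in $u$ has inner product at most $-t/2$ with $E\xi$. Hence
$$|\dot u|=\Omega\big(f\,s_J(t)/\|E\|\big).\tag{13}$$

**Step 3: the length of the trajectory.** Follow the trajectory while $f>t_0$ and $R\le r_1$. Let
$$\mathrm{len}(\tau)=R(0)+\int_0^\tau|\dot\theta|\ \ge\ R(\tau).$$
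Let $\mathcal T_J$ be the set of times with index $J$, and let $\tau_J=\inf\mathcal T_J$.

Take $\tau'\le\tau$ in $\mathcal T_J$, with levels $t'\ge t$. By the definition of the index, $s_J(t')\ge c_0/R(\tau')\ge c_0/r_1$. If $r_1$ is small enough, (11) gives $s_J(t)=\Omega(1/\mathrm{len}(\tau'))$. Letting $\tau'$ approach $\tau_J$ yields $s_J(t)=\Omega(1/\mathrm{len}(\tau_J))$.

By (1) and (13),
$$\int_{\mathcal T_J}|\dot\theta|\le\|E^{-1}\|\int_{\mathcal T_J}\frac{-\dot f}{|\dot u|}=O(\chi)\,\mathrm{len}(\tau_J)\int_{\mathcal T_J}\frac{-\dot f}{f}\le\Gamma\,\mathrm{len}(\tau_J),$$
where $\Gamma=O(\chi N)$ because $2^{-N}<f=O(1)$.

Order the indices by $\tau_J$. All movement before time $\tau_J$ belongs to earlier indices. Induction over the at most $p$ indices gives $\mathrm{len}\le(1+\Gamma)^pR(0)$. For a large enough constant $C$ in the statement, this is less than $r_1$. So the trajectory cannot reach $R=r_1$ while $f>t_0$.

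For an IPM, the families at different levels are multiples of one another. We may use the normal form of the lowest level throughout, so that $s_J(t)=S_J/t$ with $S_J$ independent of $t$. On $\mathcal T_J$, (13) then gives $|\dot u|=\Omega(S_J/\|E\|)$, and the definition of the index gives $f\le2S_JR/c_0$. The total decrease of $f$ after time $\tau_J$ is thus $O(S_J\,\mathrm{len}(\tau_J))$, and we may take $\Gamma=O(\chi)$. $\square$

### B.7 Proof of Lemma 4.8

Let $H(x)=\mathrm{He}_n(x-b)$, where $\mathrm{He}_n$ is the Hermite polynomial of the order chosen in Section B.1. Then $\mathbb E_{G_\theta}H=\varepsilon^n\,\mathbb EX_\theta^n$, and $H$ has bounded second moment under both $G_\theta$ and $P$. By Cauchy–Schwarz,
$$\Omega(\varepsilon^n)\le|\mathbb E_{G_\theta}H-\mathbb E_PH|\le\big(\mathbb E_{G_\theta}H^2+\mathbb E_PH^2\big)^{1/2}\big(2\,d_{\mathrm{TV}}(G_\theta,P)\big)^{1/2}.$$
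Hence $d_{\mathrm{TV}}(G_\theta,P)=\Omega(\varepsilon^{2n})$. $\square$
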